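# Exact Stepsize Conditions for the Convergence and the Optimal Rate of LSPE(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares policy evaluation algorithm LSPE(λ) on finite irreducible Markov chains, with a discount factor $\beta<1$ or with the average cost criterion ($\beta=1$). A constant stepsize $\gamma>0$ gives convergence on every problem if and only if $\gamma<2(1+\beta\lambda)/(1+\beta)$. For average cost this raises the known limit from $1$ to $1+\lambda$, and convergence holds modulo constants even when the basis functions span the constant vector. Individual steps may be much longer: for average cost, a periodic schedule works on every problem if and only if $\sum\gamma_t^2\le(1+\lambda)\sum\gamma_t$ over a period and some step lies in $(0,1+\lambda)$. Within a large class of convergent schedules, we characterize those for which LSPE(λ) is asymptotically equivalent to LSTD(λ). We also identify the leading term of the difference between the two methods, and bound this difference in finite time.

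## 1 Introduction

This paper concerns the evaluation of a stationary policy from one simulated trajectory, using a linear combination of basis functions. The standard target is the solution $r^*$ of a projected multistep Bellman equation. It is the limit of Sutton's TD(λ) method [1], as shown by Tsitsiklis and Van Roy for discounted [2] and average cost problems [3]. Two least squares methods have the same limit. LSTD(λ), due to Bradtke and Barto [4] and Boyan [5], solves a sampled version of the equation. LSPE(λ), due to Bertsekas and Ioffe [6], performs one sampled value iteration per transition, relaxed by a stepsize $\gamma_t$. We denote their iterates by $\hat r_t$ and $r_t$, respectively.

For a discount factor $\beta<1$, Nedić and Bertsekas [7] proved that LSPE(λ) converges with diminishing stepsizes. Bertsekas, Borkar, and Nedić [8] proved convergence with constant stepsizes below $2(1-\beta\lambda)/(1+\beta-2\beta\lambda)$. The work closest to ours is that of Yu and Bertsekas [9]. For average cost, they proved convergence with stepsizes in $(0,1]$, with an exception at $\lambda=0$, $\gamma=1$, assuming that the basis functions do not span the constant vector. For both criteria, they showed that $t(r_t-\hat r_t)$ is bounded with probability 1, so that LSPE(λ) inherits the asymptotic rate of LSTD(λ). They also allowed stepsizes that vary in a closed subinterval of these ranges.

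Later, Bertsekas [10] considered more general scalings of the iteration, and Wang and Bertsekas [11] studied singular equations. Chandak, Borkar, and Dolhare [12] gave a concentration bound for discounted LSPE(λ) with diminishing stepsizes. For stepsizes of order $t^{-a}$, $1/2<a\le1$, its stochastic term has order $t^{1/2+\epsilon-a}$. Their bound starts from the iterate at a sufficiently late time, and they note the absence of a sample complexity bound from time zero. Finite-sample bounds are available for LSTD [13, 14, 15] and for recursive TD methods [16, 17].

We strengthen both the convergence theorem and the rate theorem of [9]. Let $\beta=1$ stand for average cost, and put
$$\gamma^*=\frac{2(1+\beta\lambda)}{1+\beta}.$$

First, we show that the constant stepsizes that work on every problem are exactly those in $(0,\gamma^*)$. For $0<\lambda<1$ this is strictly larger than the ranges of [8, 9]. For example, at $\beta=0.99$ and $\lambda=0.9$ the limit moves from about $1.05$ to about $1.90$. For variable stepsizes it is enough that $\sum\gamma_t=\infty$ and that $\sum\gamma_t^2/\sum\gamma_t$ stay uniformly below $\gamma^*$ over long intervals. For average cost, the threshold for this ratio is exact, and we characterize the convergent periodic schedules completely. The basis functions may span the constant vector.

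Second, we show that within this class of stepsizes, and for nondegenerate noise, $\sqrt t\,(r_t-\hat r_t)\to0$ in probability if and only if $\sum_{ut<k\le t}\gamma_k\to\infty$ for every $u\in(0,1)$. For constant stepsizes we identify $t(r_t-\hat r_t)$ up to a vanishing error.

Third, we replace the unspecified random constant in the bound of [9] by an explicit high-probability bound, valid from an arbitrary initial vector. Up to logarithms, the number of samples it requires is linear in the mixing time, in the squared size of the normalized features, and in the inverse stability margin of the projected equation.

Our main tool is a quadratic identity that holds on every trajectory. It is related to the Dirichlet form description of the mean TD direction by Liu and Olshevsky [18], and to the pathwise contraction used for discounted LSTD(0) in [13]. Sums of the form $\sum\gamma_t(\gamma^*-\gamma_t)$ are familiar from relaxed nonexpansive iterations [19], and occasional long steps from Richardson's method [20]. Kobeissi and Berthier [21] found the threshold $2/(1+\beta)$, which is $\gamma^*$ at $\lambda=0$, for recursive TD(0) with independent samples.

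Section 2 defines the algorithms. Section 3 treats convergence, Section 4 the asymptotic rate, and Section 5 the finite-time bound.

## 2 Preliminaries: the LSPE(λ) and LSTD(λ) Algorithms

Let $x_0,x_1,\dots$ be a finite-state Markov chain with transition matrix $P$, transition costs $g(i,j)$, and an arbitrary initial distribution. Let $\Phi$ be a matrix with $s$ columns and rows $\phi(i)'$. Its column space is $S$, and $e$ is the vector of ones.

**Assumption 1.** *The chain is irreducible, possibly periodic, and the columns of $\Phi$ are linearly independent. The parameters satisfy $\beta\in(0,1]$, $\lambda\in[0,1]$, and $\alpha:=\beta\lambda<1$.*

This assumption is in force throughout. Let $\pi$ be the invariant distribution and $D=\operatorname{diag}(\pi)$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|x\|_B^2=x'Bx$. In Sections 2–4, $C$ denotes deterministic constants that may depend on the problem, and $K$ denotes finite constants that may also depend on the trajectory.

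### 2.1 The LSPE(λ) Algorithm

Write $\phi_k=\phi(x_k)$ and $g_k=g(x_k,x_{k+1})$. If $\beta=1$, let $\eta^*$ be the average cost and $\eta_k=(k+1)^{-1}\sum_{j\le k}g_j$. If $\beta<1$, put $\eta_k=\eta^*=0$. With $z_{-1}=0$ and $z_k=\alpha z_{k-1}+\phi_k$, define
$$B_t=B_0+\sum_{k<t}\phi_k\phi_k',\qquad M_t=\sum_{k<t}z_k(\phi_k-\beta\phi_{k+1})',\qquad b_t=\sum_{k<t}z_k(g_k-\eta_k),$$
where $B_0$ is symmetric positive semidefinite. LSPE(λ) is the iteration
$$r_t=r_{t-1}+\gamma_tB_t^{-1}(b_t-M_tr_{t-1}),\qquad \gamma_t\ge0. \tag{1}$$
A pseudoinverse is used during the finitely many steps at which $B_t$ is singular. The algorithm of [9] has $B_0=0$, and its matrix $A_{t-1}$ is our $-M_t$.

Once $B_t$ is invertible, (1) commutes with changes of basis in $S$. For the analysis we therefore assume $\Phi'D\Phi=I$, so that $|r|$ is the $\pi$-weighted norm $\|\Phi r\|_\pi$.

We record a standard consequence of the Poisson equation. For a real function $f$ of transitions, let $\bar f(i)=\sum_jP_{ij}f(i,j)$.

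**Lemma 1.** *Let $X_k=z_kf(x_k,x_{k+1})-\Phi'D(I-\alpha P)^{-1}\bar f$. Then $E|\sum_{i=j}^{k-1}X_i|^4\le C(k-j)^2$ for all $j<k$, and $t^{-1}\sum_{k<t}X_k\to0$ with probability 1.*

*Proof.* Let $\chi=(I-\alpha P)^{-1}\bar f$, and let the vector-valued function $\psi$ solve $\psi-P\psi=\phi\chi-\Phi'D\chi$. Then $X_k$ is the sum of the bounded martingale difference
$$z_k\big(f(x_k,x_{k+1})+\alpha\chi(x_{k+1})-\chi(x_k)\big)+\psi(x_{k+1})-(P\psi)(x_k)$$
and the telescoping term $Y_k-Y_{k+1}$, where $Y_k=\alpha z_{k-1}\chi(x_k)+\psi(x_k)$ is bounded. Burkholder's inequality gives the moment bound, and the Borel–Cantelli lemma gives the limit. □

The proof applies to any features and any $\alpha\in[0,1)$, so it also covers $B_t$ and $\eta_t$. Thus, with probability 1, $B_t/t\to I$, $\eta_t\to\eta^*$, and
$$\frac{M_t}{t}\to M=\Phi'D(I-\alpha P)^{-1}(I-\beta P)\Phi,\qquad \frac{b_t}t\to b=\Phi'D(I-\alpha P)^{-1}(\bar g-\eta^*e).$$
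All four errors are $O(t^{-1/2})$ in $L^2$.

### 2.2 The Limit and the LSTD(λ) Algorithm

If $\beta=1$ and $e=\Phi v$ for some $v$, then $|v|=1$, and we put $V=I-vv'$. In this case
$$M_tv=Mv=M'v=0,\qquad v'b=0,\qquad |Vr|=\min_a\|\Phi r-ae\|_\pi.$$
In all other cases we put $V=I$. Let $\mathcal R$ be the range of $V$. The matrix $M$ maps $\mathcal R$ into itself, and Lemma 3 below shows that it is invertible there. Let $r^*\in\mathcal R$ solve $Mr^*=b$.

Since $M_t=M_tV$, the vectors $Vr_t$ satisfy a closed recursion. The use of a null space shared by the sampled and the limiting matrices follows [11]. From now on **we write $r_t$ for $Vr_t$**, which only discards an additive constant in the differential cost.

On $\mathcal R$, define
$$G_t=VB_t^{-1}M_t,\qquad N_t=I-\gamma_tG_t,\qquad \Psi_{t,k}=N_t\cdots N_{k+1},\qquad \Psi_{t,t}=I.$$
Then $G_t\to M$, so for large $t$ we can set $\hat r_t=G_t^{-1}VB_t^{-1}b_t$. We put $\hat r_t=0$ when an inverse does not exist. For $V=I$, this is the usual LSTD(λ) iterate $M_t^{-1}b_t$. For large $j$, all $t\ge j$, and every $r\in\mathcal R$, iteration (1) gives
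$$r_t-r=\Psi_{t,j}(r_j-r)+\sum_{k=j+1}^t\gamma_k\Psi_{t,k}G_k(\hat r_k-r). \tag{2}$$

## 3 Convergence of LSPE(λ)

### 3.1 A Pathwise Identity

Put $c=\gamma^*/2\in[1/2,1]$ and
$$y_k=z_k-\beta z_{k-1},\qquad w_k=z_k+z_{k-1},\qquad Q_k=c\,y_ky_k'+\tfrac12(1-c)(1-\beta)\,w_kw_k'.$$

**Lemma 2.** *On every trajectory,*
$$y_k\phi_k'+\phi_ky_k'=2Q_k+(\beta-\alpha)(z_kz_k'-z_{k-1}z_{k-1}'), \tag{3}$$
$$M_t=\tilde M_t-\beta z_{t-1}\phi_t',\qquad\text{where }\ \tilde M_t=\sum_{k<t}y_k\phi_k'. \tag{4}$$
*If $B_t$ is invertible, then for all $x$,*
$$x'\tilde M_tx\ \ge\ \sum_{k<t}x'Q_kx\ \ge\ c\sum_{k<t}(y_k'x)^2\ \ge\ c\,\|\tilde M_t'x\|_{B_t^{-1}}^2. \tag{5}$$

*Proof.* Since $c(1+\beta)=1+\alpha$, we have $\phi_k=cy_k+(1-c)w_k$ and $(1-c)(1+\beta)=\beta-\alpha$. For scalars $p,q$,
$$2(p-\beta q)(p+q)=(1-\beta)(p+q)^2+(1+\beta)(p^2-q^2).$$
Taking $p=z_k'x$ and $q=z_{k-1}'x$ shows that the two symmetric matrices in (3) have the same quadratic form. Equation (4) follows by shifting the summation index.

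The first inequality in (5) follows by summing (3), and the second from the definition of $Q_k$. The third is the Cauchy–Schwarz inequality: $(u'\tilde M_t'x)^2\le u'B_tu\sum_{k<t}(y_k'x)^2$ for all $u$. □

**Lemma 3.** *We have $x'Mx\ge c|M'x|^2$ for all $x$, and $x'Mx>0$ for nonzero $x\in\mathcal R$. Every eigenvalue $\mu$ of $M$ on $\mathcal R$ is nonzero and satisfies*
$$|1-\gamma\mu|^2\le1-\gamma(\gamma^*-\gamma)|\mu|^2,\qquad\forall\,\gamma\ge0. \tag{6}$$

*Proof.* Divide (5) by $t$ and let $t\to\infty$ to obtain the first inequality. Applying it to the real and imaginary parts of an eigenvector of $M'$ gives $2\operatorname{Re}\mu\ge\gamma^*|\mu|^2$, which implies (6).

If $x'Mx=0$, then (5) gives $t^{-1}\sum_{k<t}(y_k'x)^2\to0$. We have $y_k-\alpha y_{k-1}=\phi_k-\beta\phi_{k-1}$, and every possible transition occurs with positive frequency. Hence $\phi(j)'x=\beta\phi(i)'x$ whenever $P_{ij}>0$. By irreducibility, $\Phi x$ is zero if $\beta<1$ and constant if $\beta=1$. Thus $Vx=0$. □

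### 3.2 Convergence Analysis

Let $\Gamma_t=\sum_{k=1}^t\gamma_k$ and $\gamma_{\max}=\sup_t\gamma_t$.

**Condition 1.** *We have $\gamma_{\max}<\infty$ and $\Gamma_t\to\infty$, and one of the following holds:*

*(i) For some $\bar\gamma<\gamma^*$ and $K<\infty$,*
$$\sum_{i=j+1}^k\gamma_i^2\le\bar\gamma\,(\Gamma_k-\Gamma_j)+K,\qquad\forall\,j<k.$$

*(ii) The sequence is periodic, $\sum\gamma_i^2\le\gamma^*\sum\gamma_i$ over a period, and some $\gamma_i$ lies in $(0,\gamma^*)$.*

Case (i) includes every nonsummable sequence with $\limsup_t\gamma_t<\gamma^*$. Neither case requires the individual matrices $N_t$ to be stable.

**Lemma 4.** *Let Condition 1 hold. There is $\omega>0$, depending only on $M$ and the stepsize sequence, such that on every trajectory with $G_t\to M$,*
$$|\Psi_{k,j}|\le Ke^{-\omega(\Gamma_k-\Gamma_j)}\qquad\text{for all sufficiently large }j\text{ and all }k\ge j.$$

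*Proof.* We first show that there are $K_0$ and $\omega>0$ such that, for every eigenvalue $\mu$ of $M$ on $\mathcal R$,
$$\prod_{i=j+1}^k|1-\gamma_i\mu|\le K_0e^{-2\omega(\Gamma_k-\Gamma_j)},\qquad\forall\,j\le k. \tag{7}$$
In case (i), this follows from (6) and $1+x\le e^x$. In case (ii), the numbers $1-\gamma_i(\gamma^*-\gamma_i)|\mu|^2$ are nonnegative, have mean at most 1 over a period, and are not all equal to 1. By the arithmetic–geometric mean inequality, their product over a period is less than 1. This gives (7).

Choose $\epsilon>0$ with $\epsilon K_0e^{2\omega\gamma_{\max}}\le\omega$. In a suitably scaled Jordan basis, $M$ is within $\epsilon/2$ of the diagonal matrix $\Delta$ of its eigenvalues. In this basis, $|G_i-\Delta|\le\epsilon$ for large $i$. With $\Delta_{k,j}=\prod_{i=j+1}^k(I-\gamma_i\Delta)$, we have
$$\Psi_{k,j}=\Delta_{k,j}-\sum_{i=j+1}^k\gamma_i\Delta_{k,i}(G_i-\Delta)\Psi_{i-1,j}.$$
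By (7), the numbers $f_k=e^{2\omega(\Gamma_k-\Gamma_j)}|\Psi_{k,j}|$ satisfy $f_k\le K_0+\omega\sum_{i=j+1}^k\gamma_if_{i-1}$. The discrete Gronwall inequality gives $f_k\le K_0e^{\omega(\Gamma_k-\Gamma_j)}$. Returning to the original basis changes only the constant. □

Comparison with an integral gives, for any $\omega>0$ and $j\le t$,
$$\sum_{k\le j}\gamma_ke^{-\omega(\Gamma_t-\Gamma_k)}\le\omega^{-1}e^{\omega\gamma_{\max}}\,e^{-\omega(\Gamma_t-\Gamma_j)}. \tag{8}$$

**Proposition 1.** *Suppose that the stepsizes, which may depend on the trajectory in any way, satisfy Condition 1 with probability 1. Then $r_t\to r^*$ with probability 1, for all $r_0$ and $B_0$.*

*Proof.* Take $r=r^*$ and a fixed large $j$ in (2). The first term tends to zero by Lemma 4. The coefficients $\gamma_k\Psi_{t,k}G_k$ have a bounded sum of norms by (8), and each tends to zero as $t\to\infty$. Since $\hat r_k\to r^*$, the sum tends to zero as well. □

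**Remark 1.** The constant stepsize $\gamma^*$ is also admissible if $\lambda<1$ and no eigenvector of $P$ with an eigenvalue $\nu\ne1$, $|\nu|=1$, lies in $S+iS$. This includes all aperiodic chains, and extends the endpoint cases of [9, Prop. 2].

To see this, let $P_*=I-\gamma^*(I-\alpha P)^{-1}(I-\beta P)$, and let $\Pi$ be the $\pi$-orthogonal projection on $S$. Then $I-\gamma^*M$ represents $\Pi P_*$ on $S$, and Lemma 3 with a square $\Phi$ gives $\|P_*\|_\pi\le1$. As in [9, Lemma 1], an eigenvector of $\Pi P_*$ with an eigenvalue of modulus 1 is an eigenvector of $P_*$, because $\Pi$ strictly shortens vectors outside $S+iS$. Now $P_*$ is a Möbius function of $P$ that maps the open unit disc into itself. So this vector is an eigenvector of $P$ with an eigenvalue of modulus 1, and must be constant. For $\beta=1$, constants are excluded from $\mathcal R$. For $\beta<1$, their eigenvalue $1-\gamma^*(1-\beta)/(1-\alpha)$ lies in $(-1,1)$. Hence (7) holds, and Lemma 4 and its consequences remain valid.

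### 3.3 Necessity of the Stepsize Conditions

**Proposition 2.** *Consider deterministic stepsizes.*

*(a) If no $\gamma_t$ lies in $(0,\gamma^*)$, there is a two-state problem with $e\notin S$ on which, for $B_0=0$, we have $|r_t-r^*|\ge|r_0-r^*|$ for all $t$.*

*(b) Let $\beta=1$, $\gamma_{\max}<\infty$, $\Gamma_t\to\infty$, and $\limsup_t\Gamma_t^{-1}\sum_{k\le t}\gamma_k^2>\gamma^*$. Then there is a problem with positive transition probabilities, $s=2$, and $e\notin S$, with the following property. For $B_0=\rho I$, where $\rho>0$ is outside a countable set, and for almost every $r_0$, the iterates are unbounded with probability 1.*

*Proof.* In both parts we take $g=0$, so that $r^*=0$ and $r_t=\Psi_{t,0}r_0$.

(a) Let the chain alternate between two states, with $\Phi=(1,-1)'$. Then $B_t=t$ and $z_k=\phi_k\big(1-(-\alpha)^{k+1}\big)/(1+\alpha)$, so
$$M_t=\frac2{\gamma^*}\sum_{k<t}\big(1-(-\alpha)^{k+1}\big)\ge\frac{2t}{\gamma^*}.$$
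Thus $N_t=1$ if $\gamma_t=0$, and $N_t\le-1$ if $\gamma_t\ge\gamma^*$.

(b) Choose $\epsilon>0$ so that the upper limit exceeds $\gamma^*+3\epsilon$. Let the states be the $n$th roots of unity, $n\ge3$, with $\phi(x)=\sqrt2(\operatorname{Re}x,\operatorname{Im}x)'$. Let $\nu$ be the root with the smallest positive argument. With probability $1-p$ the state is multiplied by $\nu$, and with probability $p$ it is redrawn uniformly.

For $p=0$, the limit matrix $M^0$ is a scaled rotation with eigenvalues $\mu=(1-\nu)/(1-\lambda\nu)$ and $\bar\mu$. The number $1-\gamma^*\mu=(\nu-\lambda)/(1-\lambda\nu)$ has modulus 1, so $2\operatorname{Re}\mu=\gamma^*|\mu|^2$ and
$$\det(I-\gamma M^0)=1+\gamma(\gamma-\gamma^*)|\mu|^2.$$
We have $\mu\to0$ as $n\to\infty$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. We can therefore fix $n$ so that $\gamma_{\max}|\mu|\le1/4$ and
$$\log\det(I-\gamma M^0)\ge\gamma(\gamma-\gamma^*-\epsilon)|\mu|^2,\qquad\gamma\in[0,\gamma_{\max}].$$
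Near $M^0$, the gradient of $G\mapsto\log\det(I-\gamma G)$ is $O(\gamma)$, uniformly over these $\gamma$. The same inequality, with $2\epsilon$ in place of $\epsilon$, thus holds for all $G$ in an open neighborhood of $M^0$. Fix $p>0$ so that $M$ lies in this neighborhood. With probability 1, so does $G_t$ for large $t$.

For each finite path, $\det(B_t-\gamma_tM_t)$ is a monic quadratic in $\rho$. Outside a countable set of $\rho$, no $N_t$ is singular, and so
$$\log|\det\Psi_{t,0}|\ge|\mu|^2\sum_{k\le t}\gamma_k(\gamma_k-\gamma^*-2\epsilon)-K.$$
The right side is unbounded above. Hence, with probability 1, the vectors $r_0$ with bounded iterates form a proper subspace. Fubini's theorem completes the proof. □

Call a deterministic stepsize sequence *universal* for $(\beta,\lambda)$ if $r_t\to r^*$ with probability 1 for every problem satisfying Assumption 1 and all $r_0,B_0$. Propositions 1 and 2 give the following characterization.

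**Corollary 1.** *(a) A constant stepsize $\gamma$ is universal if and only if $0<\gamma<2(1+\beta\lambda)/(1+\beta)$.*

*(b) For average cost, a periodic sequence is universal if and only if $\sum\gamma_t^2\le(1+\lambda)\sum\gamma_t$ over a period and some $\gamma_t$ lies in $(0,1+\lambda)$.*

For instance, take $\beta=1$ and $\lambda=0.9$. The schedule that repeats one step of size 5 followed by 18 unit steps is universal. With 17 unit steps it is not.

## 4 Rate of Convergence of LSPE(λ)

Define
$$\xi_k=z_k\big(g_k-\eta^*+\beta\phi_{k+1}'r^*-\phi_k'r^*\big),\qquad \Xi_t=b_t-M_tr^*=\sum_{k<t}\big(\xi_k-z_k(\eta_k-\eta^*)\big).$$
Put $J=M^{-1}V$, with the inverse taken on $\mathcal R$, and $\zeta_t=J\Xi_t/t$. Since $b=Mr^*$, Lemma 1 applies with $X_k=\xi_k$. Together with $\sum_{i=j}^{k-1}(i+1)^{-1/2}\le2\sqrt{k-j}$, it gives
$$E|\Xi_k-\Xi_j|^2\le C(k-j),\qquad E|\zeta_k-\zeta_t|\le C\sqrt{\frac{t-k}{kt}},\qquad 0\le j<k\le t. \tag{9}$$

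**Lemma 5.** *There are random variables $\epsilon_t\ge0$ with $E\epsilon_t\le C/t$ such that, with probability 1, $|\hat r_t-r^*-\zeta_t|\le K\epsilon_t$ for large $t$, and*
$$t(\hat r_t-\hat r_{t-1})-J\xi_{t-1}\to0.$$

*Proof.* For large $t$, we have $\hat r_t-r^*=J_t\Xi_t/t$ with $J_t=G_t^{-1}V(B_t/t)^{-1}$. The matrix $J_t$ is a smooth function of $(B_t/t,M_t/t)$ near $(I,M)$, where its value is $J$. The first claim follows by the Cauchy–Schwarz inequality, with
$$\epsilon_t=\big(|B_t/t-I|+|M_t/t-M|\big)\,|\Xi_t|/t.$$
Smoothness also gives $J_t-J_{t-1}=O(1/t)$. Therefore
$$t(\hat r_t-\hat r_{t-1})=J_t(\Xi_t-\Xi_{t-1})+O(|\Xi_{t-1}|/t).$$
The second claim follows since $\Xi_t/t\to0$, $\eta_t\to\eta^*$, and $\xi_t$ is bounded. □

We call the noise *nondegenerate* if
$$\liminf_{k-j\to\infty}\frac1{k-j}E\Big|\sum_{i=j}^{k-1}V\xi_i\Big|^2>0.$$
This asks for a nonzero asymptotic covariance, which may be singular.

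**Proposition 3.** *Let the stepsizes be deterministic and satisfy Condition 1. If*
$$\Gamma_t-\Gamma_{\lfloor ut\rfloor}\to\infty\qquad\text{for every }u\in(0,1), \tag{10}$$
*then $\sqrt t\,(r_t-\hat r_t)\to0$ in probability. In particular, any limit law of $\sqrt t\,(\hat r_t-r^*)$ is also the limit law of $\sqrt t\,(r_t-r^*)$. Conversely, if the noise is nondegenerate and $\sqrt t\,(r_t-\hat r_t)\to0$ in probability, then (10) holds.*

*Proof.* Assume (10). Take $r=\hat r_t$ in (2). By Lemmas 4 and 5, with probability 1, we have $|r_t-\hat r_t|\le K(e^{-\omega\Gamma_t}+Y_t)$ for large $t$, where $\omega$ is deterministic and
$$Y_t=\sum_{k=1}^t\gamma_ke^{-\omega(\Gamma_t-\Gamma_k)}\big(|\zeta_k-\zeta_t|+\epsilon_k+\epsilon_t\big).$$
By (10), $\omega(\Gamma_t-\Gamma_{\lfloor t/2\rfloor})\ge\log2$ for large $t$. Repeated halving gives $e^{-\omega(\Gamma_t-\Gamma_k)}\le Ck/t$ for $1\le k\le t$. Hence $\sqrt t\,e^{-\omega\Gamma_t}\to0$ and $\sqrt{t/k}\;e^{-\omega(\Gamma_t-\Gamma_k)/2}\le C$. Using (9), and then splitting the sum at $ut$ and applying (8), we obtain
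$$\begin{aligned}\sqrt t\,EY_t&\le C\sum_{k=1}^t\gamma_ke^{-\omega(\Gamma_t-\Gamma_k)/2}\big(\sqrt{1-k/t}+k^{-1/2}\big)\\&\le C\Big(\sqrt{1-u}+(ut)^{-1/2}+e^{-\omega(\Gamma_t-\Gamma_{\lfloor ut\rfloor})/2}\Big).\end{aligned}$$
Letting $t\to\infty$ and then $u\uparrow1$ proves the first assertion.

For the converse, suppose that $\sqrt t\,(r_t-\hat r_t)\to0$ in probability, but $\Gamma_t-\Gamma_{\lfloor ut\rfloor}\le A$ for some $u,A$ and infinitely many $t$. We work along these $t$. Fix a positive integer $q$; the constants below do not depend on it. The interval $(\lfloor ut\rfloor,t]$ contains a subinterval $(j,k]$ with
$$k-j=\lfloor(1-u)t/q\rfloor,\qquad\Gamma_k-\Gamma_j\le A/q.$$
We compare the movements of the two methods over this subinterval.

With probability tending to 1, $|G_i|\le|M|+1$ for all $i\ge j$, and then $|\Psi_{k,i}|\le e^{(|M|+1)A}$ for $j\le i\le k$. Apply (2) at time $k$ with $r=r_j$. By Lemma 5 and the assumed equivalence at times $j$ and $k$,
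$$|\zeta_k-\zeta_j|\le C\sum_{i=j+1}^k\gamma_i\big(|\zeta_i|+|\zeta_j|\big)+o_P(t^{-1/2}).$$
By (9), the sum has expectation at most $C/(q\sqrt t)$. On the other hand,
$$\zeta_k-\zeta_j=\frac1kJ\sum_{i=j}^{k-1}\xi_i-\frac1kJ\sum_{i=j}^{k-1}z_i(\eta_i-\eta^*)-\Big(\frac1j-\frac1k\Big)J\Xi_j,$$
and the last two terms also have expected norm at most $C/(q\sqrt t)$. Since $MJ=V$, it follows that
$$Z_t:=t^{-1/2}\Big|\sum_{i=j}^{k-1}V\xi_i\Big|\le Z_t'+o_P(1),\qquad Z_t'\ge0,\quad EZ_t'\le C/q.$$

Nondegeneracy, the fourth moment bound of Lemma 1, and the Paley–Zygmund inequality give $c_1,c_2>0$, independent of $q$, such that $\Pr(Z_t\ge c_1/\sqrt q)\ge c_2$ for large $t$. Markov's inequality bounds the upper limit of this probability by $2C/(c_1\sqrt q)$. For large $q$ this is a contradiction. □

**Remark 2.** Stepsizes of order $t^{-a}$ with $0<a<1$ satisfy (10). The stepsizes $a/t$ give convergence but violate (10), however large $a$ is. Suppose next that a fixed stepsize in $(0,\gamma^*)$ is applied only at times $t_1<t_2<\cdots$, with $\gamma_t=0$ otherwise. Then (10) holds exactly when $t_{i+1}/t_i\to1$. So a number of updates growing slightly faster than $\log t$ can suffice for equivalence with LSTD(λ), while $O(\log t)$ updates cannot when the noise is nondegenerate.

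We now refine the $O(1/t)$ estimate of [9, Prop. 5].

**Proposition 4.** *Let Condition 1 hold, and suppose that $\Gamma_k-\Gamma_j\ge\epsilon(k-j)-K$ for some $\epsilon>0$ and all $j<k$. Then $t(r_t-\hat r_t)$ is bounded with probability 1. If $\gamma_t\equiv\gamma\in(0,\gamma^*)$, then with probability 1,*
$$t(r_t-\hat r_t)+\sum_{i=1}^t(I-\gamma M)^iJ\xi_{t-i}\to0.$$

*Proof.* For large $t$ we have $r_t-\hat r_t=N_t(r_{t-1}-\hat r_t)$. By Lemma 5, for a fixed large $j$,
$$t(r_t-\hat r_t)=t\Psi_{t,j}(r_j-\hat r_j)-\sum_{k=j+1}^t\frac tk\,\Psi_{t,k-1}\big(J\xi_{k-1}+o(1)\big),$$
where $o(1)$ refers to $k\to\infty$. Put $i=t-k+1$. Then $t/k\le i$, and Lemma 4 gives $|\Psi_{t,t-i}|\le Ke^{-\omega\epsilon i}$. This proves boundedness. For a constant stepsize, $(t/k)\Psi_{t,t-i}\to(I-\gamma M)^i$ for each fixed $i$, and dominated convergence gives the expansion. □

## 5 A Finite-Time Bound

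In this section we assume $V=I$, as in [9]. We scale the costs so that $|g|\le1$, and take $\rho I\preceq B_0\preceq I$ with $\rho>0$. Any sufficiently small positive definite $B_0$ qualifies. From now on $C$ denotes numerical constants.

Put
$$H=\frac1{1-\alpha},\qquad L=\max_i|\phi(i)|^2\ge s,\qquad Q=\frac{M+M'}2,\qquad\kappa=\lambda_{\min}(Q).$$
By Lemma 3, $0<\kappa\le2$. Let $\tau$ be the least positive integer for which every row of $\bar P=\tau^{-1}\sum_{j=1}^\tau P^j$ is within $1/4$ of $\pi$ in total variation. This mixing time is finite for periodic chains too. Finally, let
$$\sigma^2=H^2+\|r^*\|_Q^2,\qquad R=\sigma/\sqrt\kappa.$$
Since $|b|\le H$ and $\|r^*\|_Q^2=b'r^*$, we have $|r^*|\le R\le\sqrt3H/\kappa$.

Fix a time $t$ and $\delta\in(0,1)$, and define
$$\ell=\log\frac{4tL(1+|r_0|)}{\rho\delta},\qquad m=(\tau+H)\ell^2,\qquad T=\frac{Lm}\kappa.$$

The first lemma controls single steps and the initial transient. It uses the determinant telescoping of recursive least squares (see Lai and Wei [22]). Write
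$$h_k=\|\phi_k\|_{B_k^{-1}}^2,\qquad p_k=\|z_{k-1}\|_{B_k^{-1}},\qquad\theta_k=\gamma_k(1-\gamma_k/\gamma^*).$$

**Lemma 6.** *Suppose that $\gamma_k\in[0,\gamma^*]$ for $k\le t$. On every trajectory, the following hold for $1\le k\le t$.*

*(a) If $\sum_{j<k}Q_j\succeq aB_k$ with $a\ge0$, then for all $x$,*
$$\|N_kx\|_{B_{k+1}}\le\sqrt{1+h_k}\,\big(1-a\theta_k+2p_k\sqrt{h_k}\big)\|x\|_{B_k}.$$

*(b) $|r_k|\le He^{5Hs\ell}$.*

*Proof.* (a) In the $B_k$ inner product, the adjoint of $I-\gamma_kB_k^{-1}\tilde M_k$ is $I-\gamma_kB_k^{-1}\tilde M_k'$. By (5),
$$\|x-\gamma_kB_k^{-1}\tilde M_k'x\|_{B_k}^2\le\|x\|_{B_k}^2-\Big(2\gamma_k-\frac{\gamma_k^2}c\Big)\sum_{j<k}x'Q_jx\le(1-2a\theta_k)\|x\|_{B_k}^2.$$
So both operators have norm at most $1-a\theta_k$. The remaining term $\gamma_k\beta B_k^{-1}z_{k-1}\phi_k'$ of $N_k$ [cf. (4)] has norm at most $2p_k\sqrt{h_k}$. Finally, $B_{k+1}\preceq(1+h_k)B_k$.

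(b) We have
$$\sum_{k=0}^t\log(1+h_k)=\log\frac{\det B_{t+1}}{\det B_0}\le s\ell,\qquad\|\phi_j\|_{B_{j+1}^{-1}}^2=\frac{h_j}{1+h_j}\le\log(1+h_j).$$
Since $p_k\le\sum_{j<k}\alpha^{k-1-j}\|\phi_j\|_{B_{j+1}^{-1}}$, Young's convolution inequality gives $\sum_{k\le t}p_k^2\le H^2s\ell$. Moreover,
$$1+2p_k\sqrt{h_k}\le(1+4p_k^2/H)^{1/2}(1+Hh_k)^{1/2}\le e^{2p_k^2/H}(1+h_k)^{H/2}.$$
Thus the product of $\sqrt{1+h_0}$ and all the factors in (a), taken with $a=0$, is at most $e^{3Hs\ell}$.

The vector $b_k$ is a combination of $\phi_0,\dots,\phi_{k-1}$ with coefficients bounded by $2H$, so $\|b_k\|_{B_k^{-1}}\le2H\sqrt k$. Iterating (1) gives
$$\sqrt\rho\,|r_k|\le\|r_k\|_{B_{k+1}}\le e^{3Hs\ell}\big(|r_0|+4Ht^{3/2}\big),$$
which implies (b). □

We next need a Bernstein inequality that allows periodicity and dependence on the traces $z_k$. We derive it from the matrix Freedman inequality of Tropp [23, Cor. 1.3], in the following form. Let $\Delta_i$ be martingale differences of size at most $s\times s$ with $|\Delta_i|\le\Lambda$. If the sums of the conditional expectations of $\Delta_i\Delta_i'$ and of $\Delta_i'\Delta_i$ both have norm at most $W$, then
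$$\Pr\Big(\Big|\sum_i\Delta_i\Big|\ge x\Big)\le2s\exp\Big(-\frac{x^2}{2W+2\Lambda x/3}\Big).$$
Let $E_\pi$ denote expectation for the two-sided stationary chain, with $z_k=\sum_{j\ge0}\alpha^j\phi_{k-j}$.

**Lemma 7.** *Let $X_i=f(z_{i-1},x_i,x_{i+1})$ be matrices of size at most $s\times s$. Suppose that on $|z|\le H\sqrt L$, the function $f$ has norm at most $\Lambda$ and is Lipschitz in $z$ with constant $\Lambda/(H\sqrt L)$. Suppose also that $|E_\pi X_0X_0'|\le W$ and $|E_\pi X_0'X_0|\le W$. Then, with probability at least $1-\delta/5$,*
$$\Big|\sum_{i=j}^{k-1}(X_i-E_\pi X_0)\Big|\le C\big(\sqrt{Wm(k-j)}+\Lambda m\big),\qquad\forall\;0\le j<k\le t.$$

*Proof.* We may assume $W\le\Lambda^2$. Let $d=\lceil2\ell\rceil$ and $j_0=\lceil H\ell\rceil$. Let $(a_l)$ be the distribution of a sum of $d$ independent variables, each uniform on $\{1,\dots,\tau\}$. Any two rows of $\bar P$ are within $1/2$ in total variation, so the rows of $\sum_la_lP^l=\bar P^d$ are within $2^{-d}\le1/t$ of $\pi$. Also, $\sum_{i\in\mathbb Z}a_{l-i\tau}=1/\tau$ for every $l$.

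Define $Y_i=\sum_la_lX_{i\tau+l+j_0}$, and let $E_i$ denote expectation given $x_0,\dots,x_{i\tau}$. Truncating $z_{k-1}$ to its latest $j_0$ terms changes $X_k$ by at most $\Lambda\alpha^{j_0}\le\Lambda/t$, and makes it a fixed function of $x_{k-j_0},\dots,x_{k+1}$. The same is true for the stationary chain. Using also the matrix convexity of $X\mapsto XX'$ and $X\mapsto X'X$, we get
$$|E_iY_i-E_\pi X_0|\le C\Lambda/t,\qquad|E_iY_iY_i'|,\ |E_iY_i'Y_i|\le W':=W+C\Lambda^2/t.$$

Let $q$ be the least integer with $q\tau\ge d\tau+j_0+1$, so that $q\tau\ell\le Cm$. Consider
$$\tau\sum_{i:\ j\le i\tau<k}(Y_i-E_\pi X_0). \tag{11}$$
The coefficient of $X_l-E_\pi X_0$ in (11) lies in $[0,1]$. It equals 1 for $j+q\tau\le l<k$ and vanishes outside $[j,k+q\tau)$. Hence (11) differs from the sum in the lemma by at most $4\Lambda q\tau$. Replacing $E_\pi X_0$ by $E_iY_i$ in (11) changes it by at most $C\Lambda\tau$.

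Each $Y_i$ is determined by $x_0,\dots,x_{(i+q)\tau}$. Along each residue class of $i$ modulo $q$, the terms $Y_i-E_iY_i$ are therefore martingale differences, and there are at most $n_0=1+(k-j)/(q\tau)$ of them. By Freedman's inequality, their sum has norm at most $C(\sqrt{n_0W'\ell}+\Lambda\ell)$, except with probability $2se^{-4\ell}$. There are at most $t^3$ choices of an interval and a nonempty class, and $2st^3e^{-4\ell}\le\delta/5$. Multiplying the bound by $q\tau$, and using $W\le\Lambda^2$ and $k-j\le t$, gives the result. □

**Proposition 5.** *There is a numerical constant $C_0$ with the following property. Suppose that $\gamma_k\in[0,\gamma^*]$ for all $k\le t$, and that $\gamma_k\le\gamma$ and $\theta_k\ge\theta>0$ for $t/2\le k\le t$. If $t\ge C_0T/\theta$, then with probability at least $1-\delta$, the matrix $M_t$ is invertible and*
$$|r_t-\hat r_t|\le\frac{C\gamma}{\theta^{3/2}}\,R\,\frac Tt,\qquad|\hat r_t-r^*|\le CR\sqrt{\frac Tt}. \tag{12}$$

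*Proof.* *Step 1: concentration.* We have $|z_k|\le H\sqrt L$, $|y_k|\le2\sqrt L$, and $(1-c)(1-\beta)\le(\beta-\alpha)(1-\beta)\le1/(4H^2)$. Hence $|Q_k|\le5L$. Put
$$F_k=2Q_k-\phi_ky_k',\qquad U_k=z_{k-1}\big((\beta-\alpha)z_{k-1}-\beta\phi_k\big)'.$$
By (3),
$$z_k(\phi_k-\beta\phi_{k+1})'=F_k+U_{k+1}-U_k. \tag{13}$$
Here $|U_k|\le2HL$, $|F_k|\le12L$, and
$$|F_kx|^2\le8|Q_kx|^2+2L(y_k'x)^2\le44L\,x'Q_kx.$$
Since $E_\pi y_0\phi_0'=M$, equation (3) gives $E_\pi Q_0=Q$ and $E_\pi F_0=M$.

We apply Lemma 7 to the following sequences. The Lipschitz conditions follow from $y_i=\phi_i-(\beta-\alpha)z_{i-1}$ and $w_i=\phi_i+(1+\alpha)z_{i-1}$. In the third row, both second moments are bounded by their common trace.

| $X_i$ | $E_\pi X_0$ | $\Lambda$ | $W$ |
|---|---|---|---|
| $\phi_i\phi_i'$ | $I$ | $L$ | $L$ |
| $Q^{-1/2}Q_iQ^{-1/2}$ | $I$ | $5L/\kappa$ | $5L/\kappa$ |
| $F_iQ^{-1/2}$ | $MQ^{-1/2}$ | $12L/\sqrt\kappa$ | $44Ls$ |
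| $z_i(g_i-\eta^*)-F_ir^*$ | $0$ | $15L\sigma/\sqrt\kappa$ | $88L\sigma^2$ |
| $g_i-\eta^*$ (if $\beta=1$) | $0$ | $2$ | $1$ |

We work on the event, of probability at least $1-\delta$, on which all five conclusions hold. For large $C_0$, the first two rows give
$$\frac k2I\preceq B_k\preceq2kI,\qquad\sum_{i<k}Q_i\succeq\frac k2Q\succeq\frac\kappa4B_k,\qquad t/2\le k\le t. \tag{14}$$
The last row and $|\eta_i-\eta^*|\le2$ give $|\eta_i-\eta^*|\le C\sqrt{m/(i+1)}$ for $i<t$. Combining this with (13) and the third and fourth rows, we obtain, for $0\le j<k\le t$,
$$\big|\big(M_k-M_j-(k-j)M\big)Q^{-1/2}\big|\le C\sqrt{Lm\,\big(s(k-j)+T\big)}, \tag{15}$$
$$|\Xi_k-\Xi_j|\le C\sigma\sqrt{Lm\,(k-j+T)}. \tag{16}$$

*Step 2: the LSTD(λ) error.* By (4), (5), and (14), for all $x$,
$$x'M_tx\ge\frac t2\|x\|_Q^2-HL|x|^2\ge\frac t4\|x\|_Q^2.$$
So $M_t$ is invertible. From now on let $x=\hat r_t-r^*$, which satisfies $M_tx=\Xi_t$. By (16),
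$$\|x\|_Q\le\frac{4|\Xi_t|}{t\sqrt\kappa}\le C\sigma\sqrt{T/t}.$$
This proves the second inequality in (12).

*Step 3: contraction.* For $t/2\le k\le t$, (14) gives $h_k\le4L/t$ and $p_k\le2H\sqrt{L/t}$. The factor in Lemma 6(a), with $a=\kappa/4$, is then at most $\exp(-\theta\kappa/4+10HL/t)$. For large $C_0$ this is at most $e^{-\omega}$, where $\omega=\theta\kappa/8$. Multiplying these factors and using (14) again, we get
$$|\Psi_{t,k}|\le2e^{-\omega(t-k)},\qquad t/2\le k\le t. \tag{17}$$

*Step 4: tracking.* We compare the iterates with the final vector $\hat r_t$. With $k_0=\lceil t/2\rceil$, iteration (1) gives
$$r_t-\hat r_t=\Psi_{t,k_0}(r_{k_0}-\hat r_t)+\sum_{k=k_0+1}^t\gamma_k\Psi_{t,k}B_k^{-1}(b_k-M_k\hat r_t). \tag{18}$$
Put $j=t-k$. Since $M_tx=\Xi_t$,
$$b_k-M_k\hat r_t=(\Xi_k-\Xi_t)+(M_t-M_k-jM)x+\frac jt\big(\Xi_t-(M_t-tM)x\big).$$
By (15), (16), and $\|x\|_Q\le C\sigma$, this vector has norm at most $C\sigma\sqrt{Lm(sj+T)}$. We have $Lm=\kappa T$ and $s/\omega\le8T/\theta$. By (14) and (17), the sum in (18) therefore has norm at most
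$$\frac{C\gamma\sigma\sqrt{\kappa T}}t\sum_{j\ge0}e^{-\omega j}\sqrt{sj+T}\ \le\ \frac{C\gamma\sigma\sqrt{\kappa T}}{t\,\omega}\sqrt{\frac s\omega+T}\ \le\ \frac{C\gamma}{\theta^{3/2}}\,R\,\frac Tt.$$

By Lemma 6(b) and Step 2, the first term in (18) has norm at most $2e^{-\omega\lfloor t/2\rfloor}(He^{5Hs\ell}+CR)$. For large $C_0$ we have $\omega\lfloor t/2\rfloor\ge6Hs\ell$. As $H\le\sqrt2R$, this term is at most $CR/t$. It is absorbed in the preceding bound, because $T\ge1$ and $\gamma\theta^{-3/2}\ge1$. □

**Remark 3.** For a constant stepsize with $\gamma/\gamma^*$ bounded away from 0 and 1, Proposition 5 applies once $t$ is of order $L(\tau+H)/\kappa$, up to logarithms. From then on, the bound on the distance between the two methods is smaller than the bound on the LSTD(λ) error by a factor of order $\sqrt{T/t}$. For stepsizes of order $t^{-a}$ in $[0,\gamma^*]$, with $0<a<1$, the proposition gives $|r_t-r^*|=O(t^{-1/2}\log t)$ at any fixed confidence level. For $1/2<a<1$ this improves the order $t^{1/2+\epsilon-a}$ of [12].

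## 6 Concluding Remarks

We have determined the constant stepsizes for which LSPE(λ) converges on every problem and, for average cost, the periodic ones. Under Condition 1 and nondegenerate noise, we have also determined when LSPE(λ) is asymptotically equivalent to LSTD(λ).

Some cases remain open. For discounted problems with variable stepsizes, we have shown only that Condition 1 is sufficient. For nonperiodic average cost schedules, there is a gap between Condition 1(i), which concerns all intervals, and Proposition 2(b), which concerns initial intervals. Finally, Proposition 5 assumes $e\notin S$ in the average cost case, and we have not shown that its dependence on the problem parameters is the best possible.
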